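\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\paradot}[1]{\vspace{1.3ex}\noindent{\bf #1.}}
\newcommand{\E}{{\bf E}}
\renewcommand{\P}{{\rm P}}
\newcommand{\F}{{\cal F}}
\newcommand{\M}{{\cal M}}
\newcommand{\N}{{\cal N}}
\newcommand{\D}{{\cal D}}
\newcommand{\LR}{{\rm LR}}
\newcommand{\SC}{{\rm SC}}
\newcommand{\crit}{{\rm crit}}
\newcommand{\dist}{{\rm dist}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{\bf Exact Asymptotics and Model Consistency\\ of the Loss Rank for Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
\citet{TH} stated that, for Donsker classes of classifiers, the loss rank
eventually selects the same model as an ideal penalized criterion.
We show that this can fail with probability one when several models share the
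smallest risk, and we find the criterion to which the loss rank is equivalent.
Under the same Donsker condition, the log loss rank is a normalized maximum
likelihood code length, up to explicit terms and an error tending to zero almost surely.
This follows from a finite-sample formula valid for every class.
We deduce a strong consistency theorem for VC classes that allows tied models.
For unions of intervals we find the sharp noise threshold at which the original
claim changes from true to false. Under constant noise we prove that claim
with no upper bound on the number of intervals.
\end{abstract}

\centerline{\bf\small Keywords}
\begin{quote}\small
Classification, loss rank principle, model consistency, normalized maximum likelihood.
\end{quote}

\section{Introduction}

\paradot{Model selection}
A selection criterion has two tasks: to discard the models that are too small,
and to choose among those that are large enough. The second is the more delicate.
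The competing models have the same population risk, so lower-order terms of the
criterion decide between them. In a nested family such a tie occurs whenever the
best predictor belongs to a model other than the largest.

\paradot{The loss rank principle}
The loss rank principle of \citet{Hutter} scores a model by counting the output
vectors that it fits at least as well as the observed one. \citet{HT} developed it
for regression. The main theorem of \citet{TH} concerns binary classification.
It asserts that, for Donsker classes, the minimizer of the loss rank is a strongly
consistent estimate of the minimizer of an ideal criterion that depends on the
unknown distribution. Its proof approximates the loss rank up to an additive $o(1)$.
But the loss ranks of models that beat random guessing are exponentially small,
so such an approximation cannot order them. We shall see that the assertion itself is false.
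We replace it by an approximation whose \emph{relative} error is $o(1)$.

The approximating quantity comes from normalized maximum likelihood, or NML
\citep{Shtarkov,Rissanen}. \citet{HT} already list NML as a related idea and give
the loss rank a coding interpretation. \citet{GM} bound NML complexities by
Rademacher complexities. \citet{Mourtada} expresses the NML complexity of a convex
Gaussian model through intrinsic volumes, and determines it up to constant factors
for general Gaussian models. \citet{Giuffrida} compare canonical and microcanonical
code lengths for maximum entropy models. For classification, \citet{GL} proved that
two-part codes over infinitely many predictors can be inconsistent in risk, and
\citet{ZS} found their worst-case limiting error. These last results turn on
differences of order $n$ between code lengths, whereas a tie can be decided by a
difference of order $\log n$ or less. We know of no earlier formula of this
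accuracy for the loss rank of a general class of classifiers.

Our results are as follows. The loss rank
\begin{itemize}\itemsep=0ex
\item is a binomial tail times a Shtarkov sum, with an explicit error bound that
holds for every class (Theorem \ref{finite});
\item is asymptotically equivalent to an NML criterion for Donsker classes, with or
without ties (Theorem \ref{main});
\item charges a VC class its metric dimension times $\log n$, and is strongly
consistent under an explicit condition on the dimensions and the noise (Theorem \ref{vc});
\item has a sharp consistency threshold for unions of intervals, and needs no upper
bound on their number when the noise is constant (Theorem \ref{intervals}).
\end{itemize}

\section{Loss Rank and Stochastic Complexity}

Let $(X_i,Y_i)$, $i\ge1$, be independent copies of $(X,Y)\sim\P$, with $Y\in\{0,1\}$,
and let $\P_n$ be the empirical measure. For a predictor $t$ put
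$\gamma(t)(x,y)=I_{y\ne t(x)}$, and let $k_n(t)=n\P_n\gamma(t)$ be its number of errors.
The models $\F_m$, $m\in\M$, are countable classes of predictors, as in \citet{TH}.
The set $\M$ is finite unless stated otherwise. Write
\[
\hat k_m=\min_{t\in\F_m}k_n(t),\qquad \hat L_m=\hat k_m/n,\qquad
L_m=\inf_{t\in\F_m}\P\gamma(t),\qquad L^*=\min_m L_m,
\]
and $\M^*=\{m:L_m=L^*\}$. Let $A_m=\{(t(X_1),\dots,t(X_n)):t\in\F_m\}$ be the trace of
$\F_m$, and let $\dist$ denote Hamming distance. Flipping each label with probability
$1/2$ produces a uniform point of $\{0,1\}^n$. The loss rank and the ideal criterion
of \citet{TH} are therefore
\begin{align*}
\LR_n(m)&=2^{-n}\,\#\{y\in\{0,1\}^n:\dist(y,A_m)\le\hat k_m\},\\
\crit_n(m)&=\hat L_m+\sup_{t\in\F_m}(\P-\P_n)\gamma(t).
\end{align*}
We denote their minimizers by $\hat m_\LR$ and $m_n$. Our statements hold for every
choice of minimizers. ``Eventually'' means ``with probability one, for all large $n$''.

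Logarithms are natural. Let $H$ be the binary entropy and
$\beta(p)=H'(p)=\log\frac{1-p}{p}$. For $\emptyset\ne A\subset\{0,1\}^n$ and
$0\le p\le1/2$, the \emph{Shtarkov sum} is
\[
S(A,p)=\sum_{y\in\{0,1\}^n}\max_{a\in A}\mu_a(y),\qquad
\mu_a(y)=p^{\dist(y,a)}(1-p)^{n-\dist(y,a)}.
\]
It lies between $1$ and $|A|$. With $p_m=\min(\hat L_m,1/2)$, define the
\emph{stochastic complexity}
\[
\SC_n(m)=nH(p_m)+\log S(A_m,p_m).
\]
This is the NML code length of the labels when the predictors in $\F_m$ are
corrupted by independent flips of probability $p_m$. We do not assume that the
data arise in this way.

\subsection{A finite-sample formula}

Put $V_j=\#\{y:\dist(y,A)\le j\}$ and $b_j=\sum_{i\le j}\binom ni$.
For $A=A_m$ and $k=\hat k_m$ we have $\LR_n(m)=2^{-n}V_k$.

\begin{theorem}\label{finite}
Let $A\subset\{0,1\}^n$ be nonempty and let $k$ be an integer with
$1\le k\le n/2-5\sqrt n$. Put $p=k/n$, $\sigma^2=np(1-p)$ and
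$x=\log S(A,p)/(\beta(p)\sigma)$. Then
\[
\Big|\log\frac{V_k}{b_k\,S(A,p)}\Big|\le 9x+2x^2 .
\]
\end{theorem}

For $p$ bounded away from $0$ and $1/2$, the ratio thus tends to one whenever
$\log S(A,p)=o(\sqrt n)$. This range cannot be enlarged to $O(\sqrt n)$.
Indeed, let $A$ be a Hamming ball of radius $r\sim c\sigma$. Then $V_k=b_{k+r}$ and
$S(A,p)=\E e^{\beta(p)\min(K,r)}\sim e^{\beta(p)r}$, where $K$ is binomial $(n,p)$.
So $x\to c$, and by Stirling's formula the logarithm in the theorem tends to $-c^2/2$.

The proof writes $S$ as an average of the ratios $V_j/b_j$. These ratios are monotone,
and an entropy inequality limits how fast their average can vary with $p$.
Together, the two facts force the single ratio $V_k/b_k$ to be close to the average.
Step 1 is a standard count, familiar from the monotone structure of correctable errors
\citep{HKL}. Step 2 follows the pattern of Herbst's argument. For monotonicity in the
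noise level in the Gaussian case, see \citet{Mourtada}.

\begin{proof}[Proof of the theorem]
Let $f(y)=\dist(y,A)$ and $\Psi_j=V_j/b_j\ge1$ for $j\ge0$.

\emph{Step 1: $\Psi_j$ is nonincreasing.}
Let $v_j=\#\{y:f(y)=j\}$. A point with $f=j$ has at least $j$ neighbors with $f=j-1$,
and hence at most $n-j$ with $f=j+1$. Counting edges gives $(j+1)v_{j+1}\le(n-j)v_j$.
So $v_j/\binom nj$ is nonincreasing. The same is then true of its running weighted
averages $\Psi_j$, and $\Psi_j=1$ for $j\ge n$.

\emph{Step 2: an entropy inequality.}
In this step $\beta>0$ is a variable and $p=1/(1+e^\beta)$. Put
$\varphi(\beta)=\log(1+e^{-\beta})$ and
\[
S_\beta=S(A,p)=e^{-n\varphi(\beta)}\sum_y e^{-\beta f(y)},\qquad
\Lambda(\beta)=\log S_\beta .
\]
Let $Q$ be the probability proportional to $e^{-\beta f}$. Then $\Lambda'=np-\E_Qf$.
Since $H(p)=\beta p+\varphi(\beta)$, the entropy of $Q$ is
\[
\beta\E_Qf+\Lambda+n\varphi=nH(p)+\Lambda-\beta\Lambda'.
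\]
As $f$ is $1$-Lipschitz, each coordinate has conditional probabilities in $[p,1-p]$
given the others. The chain rule shows that the entropy of $Q$ is at least $nH(p)$. Hence
\begin{equation}\label{herbst}
\Lambda'(\beta)\le\Lambda(\beta)/\beta,\quad\text{so that $\Lambda(\beta)/\beta$ is nonincreasing.}
\end{equation}

\emph{Step 3: from the average to one term.}
Let $J=K+G$, where $K$ is binomial $(n,p)$ and $G$ is independent of $K$, with
$\Pr(G=i)=(1-e^{-\beta})e^{-\beta i}$ for $i\ge0$. The law of $J$ is
\[
w_\beta(j)=(1-e^{-\beta})\,e^{-n\varphi(\beta)}\,b_j\,e^{-\beta j},\qquad j\ge0,
\]
and summing a geometric series gives $S_\beta=\E\Psi_J$. Differentiate this identity,
and from now on take $p=k/n$ and $\beta=\beta(p)$. If $J'$ is an independent copy of $J$,
then \eqref{herbst} and Step 1 give
\begin{align*}
x\sigma S_\beta\ \ge\ \frac{dS_\beta}{d\beta}
&=-{\rm Cov}(J,\Psi_J)
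\ \ge\ \E\big[(J'-J)(\Psi_J-\Psi_{J'})I_{J\le k\le J'}\big]\\
&\ge\E(\Psi_J-\Psi_k)_+\,\E(J-k)_++\E(\Psi_k-\Psi_J)_+\,\E(k-J)_+ .
\end{align*}
Since $\sigma^2\ge1/2$, we have $\E(K-k)^4\le3\sigma^4+\sigma^2\le5\sigma^4$.
H\"older's inequality gives $\E|K-k|\ge\sigma/\sqrt5$. Also
$\E G=p/(1-2p)\le p\sqrt n/10\le\sigma/10$. As $\E K=k$, it follows that
\[
\E(J-k)_+\ge\frac{\sigma}{2\sqrt5}\ge\frac\sigma5,\qquad
\E(k-J)_+\ge\frac{\sigma}{2\sqrt5}-\frac{\sigma}{10}\ge\frac\sigma9 .
\]
Therefore $1-5x\le\Psi_k/S_\beta\le1+9x$. This proves the upper bound.
It also proves the lower bound for $x\le1/20$, where $\log(1-5x)\ge-7x$.

\emph{Step 4: the lower bound for $x>1/20$.}
Put $u=2x+2$. If $u\ge\beta\sigma$, then $\Psi_k/S_\beta\ge1/S_\beta\ge e^{-xu}$.
Otherwise let $\alpha=\beta-u/\sigma>0$. By \eqref{herbst}, $S_\alpha\ge S_\beta e^{-xu}$.
We have $\varphi'(\beta)=-p$, and $\varphi''\ge p(1-p)$ on $[0,\beta]$. So for $j\le k$,
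\[
\frac{w_\alpha(j)}{w_\beta(j)}
\le\exp\{(\beta-\alpha)k-n\varphi(\alpha)+n\varphi(\beta)\}\le e^{-u^2/2}.
\]
Splitting the sum $S_\alpha=\sum_jw_\alpha(j)\Psi_j$ at $k$ gives
$S_\alpha\le e^{-u^2/2}S_\beta+\Psi_k$. Since $u^2/2-xu=u\ge2$, in both cases
$\Psi_k/S_\beta\ge(1-e^{-2})e^{-2x^2-2x}$. Finally, $-\log(1-e^{-2})<0.15<3x$.
\end{proof}

\subsection{Asymptotic equivalence}

\paradot{Optimality property}
Let $\D_m=\{\gamma(t):t\in\F_m\}$. The condition used by \citet{TH} is
\begin{itemize}
\item[(C)] every $\D_m$ is $\P$-Donsker.
\end{itemize}

\begin{theorem}\label{main}
Suppose that $L^*<1/2$.
\begin{itemize}
\item[(i)] If every $\D_m$ is $\P$-Glivenko--Cantelli, then eventually all minimizers
of $\LR_n$, $\SC_n$ and $\crit_n$ lie in $\M^*$. In particular, $\hat m_\LR=m_n$
eventually if $|\M^*|=1$.
\item[(ii)] Under (C), with probability one, every $m$ with $0<L_m<1/2$ satisfies
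\begin{equation}\label{exact}
\LR_n(m)=\frac{1+o(1)}{1-2L_m}\sqrt{\frac{1-L_m}{2\pi nL_m}}\;2^{-n}\,e^{\SC_n(m)} .
\end{equation}
Consequently, if $L^*>0$ and $\hat m_\SC$ minimizes $\SC_n$, then almost surely
\[
\SC_n(\hat m_\LR)-\min_m\SC_n(m)\to0
\qquad\text{and}\qquad
\frac{\LR_n(\hat m_\SC)}{\min_m\LR_n(m)}\to1 .
\]
\end{itemize}
\end{theorem}

Part (i) gives the conclusion of \citet{TH} in the absence of ties, with (C) weakened.
Part (ii) covers ties and needs no noise model. Among tied models one misclassified point
is worth about $\beta(L^*)$ in $\SC_n$, so the error in \eqref{exact} corresponds to
$o(1/n)$ on the scale of the risk.

\begin{proof}[Proof of the theorem]
Put $Z=\log_2|A_m|$. The trace of $\D_m$ on the sample is a translate of $A_m$ modulo 2,
so $Z$ is the random entropy of the class of sets $\D_m$. We use three known facts about
countable classes of sets.
\begin{itemize}\itemsep=0ex
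\item For a Glivenko--Cantelli class, $Z/n\to0$ in probability \citep{VC}.
\item For a Donsker class, $Z/\sqrt n\to0$ in probability \citep{GZ,Talagrand}.
\item For $u>0$, $\P(Z\le\E Z-u)\le e^{-u^2/(2\E Z)}$ and
$\P(Z\ge\E Z+u)\le e^{-u^2/(2\E Z+2u/3)}$ \citep{BLM}.
\end{itemize}
The lower tail bound turns the first two statements into $\E Z=o(n)$ and $\E Z=o(\sqrt n)$.
The upper tail bound and the Borel--Cantelli lemma then make both convergences almost sure.

(i) We have $b_{\hat k_m}\le2^n\LR_n(m)\le|A_m|b_{\hat k_m}$ and $\hat L_m\to L_m$.
Thus both $n^{-1}\log(2^n\LR_n(m))$ and $n^{-1}\SC_n(m)$ tend to $H(\min(L_m,1/2))$,
while $\crit_n(m)\to L_m$. Each limit is minimized exactly on $\M^*$.

(ii) Theorem \ref{finite} eventually applies to $A_m$ and $\hat k_m$. Here $x\to0$,
because $\log S(A_m,\hat L_m)\le\log|A_m|=o(\sqrt n)$. Uniformly for $p=k/n$ in compact
subsets of $(0,1/2)$,
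\begin{equation}\label{stirling}
b_k\sim\frac{1-p}{1-2p}\binom nk\sim\frac{1}{1-2p}\sqrt{\frac{1-p}{2\pi np}}\;e^{nH(p)} .
\end{equation}
This gives \eqref{exact}. The factor in front of $e^{\SC_n(m)}$ is asymptotically the
same for all $m\in\M^*$, and (i) completes the proof.
\end{proof}

\section{Model Consistency for VC Classes}

We now evaluate the penalty $\log S$ and compare it with the gain from overfitting.
Let $\rho(t,t')=\P(t(X)\ne t'(X))$. Let $\N(\F,\eps)\ge1$ be the least number of sets of
$\rho$-diameter at most $\eps$ that cover $\F$. We use two conditions, of which the
second is the bounded noise condition of \citet{MN}.
\begin{itemize}
\item[(V)] Each $\F_m$ is a VC class, and
$d_m=\lim_{\eps\to0}\log\N(\F_m,\eps)/\log(1/\eps)$ exists.
\item[(N)] For some $m_0\in\M$ and $s\in\F_{m_0}$, the noise level
$\eta(x)=\P(Y\ne s(X)\mid X=x)$ has essential supremum $\bar\eta\in(0,1/2)$.
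\end{itemize}
Condition (V) implies (C). Under (N) we have $L^*=\E\eta(X)\in(0,1/2)$ and
\begin{equation}\label{margin}
\P\gamma(t)-L^*\ge(1-2\bar\eta)\rho(t,s)\quad\text{for every }t.
\end{equation}
Put $\bar\beta=\beta(\bar\eta)$ and
\[
\theta=\beta(L^*)/\beta(\bar\eta)\ge1 .
\]
This number measures how uneven the noise is. It equals one exactly when $\eta$ is
almost surely constant. The size of a class near $s$ is measured by
\[
\lambda(\F)=\lim_{\delta\downarrow0}\ \limsup_{n\to\infty}\
\frac{\log\N\big(\{t\in\F:\rho(t,s)\le n^{-1+\delta}\},\,n^{-1-\delta}\big)}{\log n}.
\]
The limit in $\delta$ exists by monotonicity.

\begin{theorem}\label{vc}
Assume (V).
\begin{itemize}
\item[(i)] If $0<L_m<1/2$, then $\SC_n(m)=nH(\hat L_m)+(d_m+o(1))\log n$ almost surely.
\item[(ii)] If (N) holds and
\begin{equation}\label{cond}
d_m-d_{m_0}>\theta\,\lambda(\F_m)\quad\text{for all }m\in\M^*\setminus\{m_0\},
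\end{equation}
then $\hat m_\LR=m_0$ eventually.
\end{itemize}
\end{theorem}

The loss rank thus resembles BIC, with $\log n$ per dimension in place of $\frac12\log n$.
For example, let $X$ be a standard Gaussian vector. For each nonempty set $m$ of
coordinates, let $\F_m$ be a countable dense set of homogeneous halfspaces using those
coordinates. Then $\rho$ is the angle between normals divided by $\pi$, so $d_m=|m|-1$ and
$\lambda(\F_m)=0$. If $m_0$ is the set of variables on which $s$ depends, the loss rank
eventually selects exactly $m_0$, for every noise satisfying (N).
Section \ref{secInt} shows that $\theta$ in \eqref{cond} cannot be replaced by $c\theta$
for any $c<1$.

We need two lemmas. Their tools (the Bhattacharyya bound, a ghost sample and an
exponential supermartingale) are classical.

\begin{lemma}\label{pack}
Let $0<p<1/2$ and $\kappa(p)=2\sqrt{p(1-p)}$. If $A$ is a union of $R$ sets of diameter
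at most $r$, then $S(A,p)\le Re^{\beta(p)r}$. If $A$ contains $R$ points at mutual
distance at least $r$, and $R\kappa(p)^r\le1$, then $S(A,p)\ge R/2$.
\end{lemma}

\begin{proof}
The first bound follows from $\mu_a\le e^{\beta(p)\dist(a,a')}\mu_{a'}$. For the second,
restrict to the $R$ points and sum the inequality
$\max_a\mu_a\ge\sum_a\mu_a-\sum_{\{a,a'\}}\sqrt{\mu_a\mu_{a'}}$ over $y$, using
$\sum_y\sqrt{\mu_a(y)\mu_{a'}(y)}=\kappa(p)^{\dist(a,a')}$.
\end{proof}

\begin{lemma}\label{local}
Let $\F$ be a countable VC class and $0<\delta<1$. There is a constant $r$ such that
eventually, for all $t,t'\in\F$:
\begin{itemize}\itemsep=0ex
\item[(a)] if $\rho(t,t')\le n^{-1-\delta}$, then $t$ and $t'$ disagree on at most $r$
of $X_1,\dots,X_{2n}$;
\item[(b)] if $\rho(t,t')\ge n^{-1+\delta}$, then they disagree on at least $n^\delta/2$
of $X_1,\dots,X_n$.
\end{itemize}
Moreover, under (N), almost surely
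\begin{equation}\label{gain}
k_n(s)-\min_{t\in\F}k_n(t)\le\big(\lambda(\F)/\bar\beta+o(1)\big)\log n .
\end{equation}
\end{lemma}

\begin{proof}
(a) The sets $\{t\ne t'\}$ form a VC class, of dimension $v$ say. Let
$N=\lfloor n^{1+\delta}/2\rfloor$. Suppose that one of these sets has probability at most
$n^{-1-\delta}$ and contains more than $r$ of the first $2n$ inputs. With conditional
probability at least $1/2$ it contains none of $X_{2n+1},\dots,X_N$. The class picks out
at most $(N+1)^v$ sets of indices from $X_1,\dots,X_N$. A random permutation sends a
given set of more than $r$ indices into $\{1,\dots,2n\}$ with probability at most $(2n/N)^r$.
By exchangeability, (a) fails with probability at most $2(N+1)^v(2n/N)^r$.
This is summable if $r$ is large.

(b) The relative deviation inequalities of Vapnik and Chervonenkis
\citep[see][Theorem 5.1]{BBL} imply that, for any countable VC class of sets, there is
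$c$ such that eventually
\begin{equation}\label{rel}
|\P_nC-\P C|\le c\Big(\sqrt{\P C\,\tfrac{\log n}n}+\tfrac{\log n}n\Big)
\quad\text{for all $C$ in the class.}
\end{equation}
Apply this to the sets $\{t\ne t'\}$.

To prove \eqref{gain}, fix $\eps>0$. Choose $\delta$ so that, for large $N$, the ball
$\{t\in\F:\rho(t,s)\le N^{-1+\delta}\}$ has an $N^{-1-\delta}$-net $T_N\subset\F$ with
at most $N^{\lambda(\F)+\eps}$ elements. Apply \eqref{rel} to the sets
$\{t(X)\ne s(X)=Y\}$ and $\{t(X)=Y\ne s(X)\}$. Together with \eqref{margin}, this shows
that eventually $k_n(t)\le k_n(s)$ implies $\rho(t,s)\le n^{-1+\delta}$. By (a),
eventually in $N$ and for all $N\le n\le2N$, each such $t$ satisfies
$|k_n(t)-k_n(t')|\le r$ for some $t'\in T_N$.

Since $\eta e^{\bar\beta}+(1-\eta)e^{-\bar\beta}\le1$, the sequence
$\exp\{\bar\beta(k_n(s)-k_n(t'))\}$ is a nonnegative supermartingale for each $t'$.
The maximal inequality and a union bound give
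\[
\P\Big(\max_{t'\in T_N}\sup_n\ \bar\beta\,(k_n(s)-k_n(t'))\ge(\lambda(\F)+2\eps)\log N\Big)
\le N^{-\eps}.
\]
Apply the Borel--Cantelli lemma along $N=2^i$, and let $\eps\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{vc}]
(i) Cover $\F_m$ by $n^{(1+\delta)d_m+o(1)}$ sets of diameter at most $n^{-1-\delta}$.
Lemmas \ref{local}(a) and \ref{pack} give $S(A_m,\hat L_m)\le n^{(1+\delta)d_m+o(1)}$.
A maximal $n^{-1+\delta}$-separated subset of $\F_m$ has $n^{(1-\delta)d_m+o(1)}$ elements.
Lemmas \ref{local}(b) and \ref{pack} give $S(A_m,\hat L_m)\ge n^{(1-\delta)d_m+o(1)}$.
Let $\delta\downarrow0$.

(ii) For $m\in\M^*$, part (i), \eqref{exact} and the mean value theorem give
\begin{equation}\label{diff}
\log\frac{\LR_n(m)}{\LR_n(m_0)}
=(\beta(L^*)+o(1))(\hat k_m-\hat k_{m_0})+(d_m-d_{m_0}+o(1))\log n .
\end{equation}
By \eqref{gain} and $\hat k_{m_0}\le k_n(s)$, this is at least
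$(d_m-d_{m_0}-\theta\lambda(\F_m)+o(1))\log n$.
Theorem \ref{main}(i) excludes the models outside $\M^*$.
\end{proof}

\section{The Intervals Model Selection Problem}\label{secInt}

We turn to a standard test case for selection criteria \citep{Kearns}.
Let $X$ be uniform on $[0,1)$. For $m\ge0$, let $\F_m$ consist of the indicators of unions
of at most $m$ intervals $[u,v)$. The endpoints range over a fixed countable set that
contains the rationals in $[0,1]$. These are VC classes, so (C) holds.
Assume (N), and take $m_0$ to be the least index with $s\in\F_{m_0}$.

\begin{theorem}\label{intervals}
The following hold eventually.
\begin{itemize}
\item[(i)] The index $m_0$ is the unique minimizer of $\crit_n$ over all $m\ge0$.
\item[(ii)] If $\M=\{0,\dots,M\}$ with $M>m_0$, then
\[
\hat m_\LR=m_0=m_n\quad\text{if }\theta<2,\qquad\qquad
\hat m_\LR=M\ne m_n\quad\text{if }\theta>2 .
\]
\item[(iii)] If $\M=\{0,1,2,\dots\}$ and $\eta$ is constant, then $\hat m_\LR=m_0=m_n$.
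\end{itemize}
\end{theorem}

\paradot{A counterexample}
Take $\M=\{0,1\}$. Let $\P(Y=1\mid X=x)$ be $0.4$ for $x<1/2$ and $0$ otherwise.
Then $s=0$, $L^*=0.2$ and $\theta=\log4/\log1.5>2$. Eventually $m_n=0$ and $\hat m_\LR=1$,
and both minimizers are unique. This contradicts Theorem 1 of \citet{TH}.

\medskip
Part (iii) belongs with the results on order estimation without a prior bound for Markov
chains \citep{CS} and mixtures \citep{GvH}. It requires a separate argument, since models
whose complexity is proportional to $n$ compete with $m_0$. We handle them by packing many
translates of the relevant set of label vectors into the neighborhood of a slightly larger
model. The lower bound on overfitting used in (ii) is a block argument in the manner of
\citet{ER}.

\begin{proof}[Proof of the theorem]
Extend all predictors by zero outside $[0,1)$, so that an element of $\F_m$ has at most
$2m$ jumps. Flipping it on an interval gives an element of $\F_{m+1}$.
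Put $\xi_i=I_{Y_i\ne s(X_i)}$. We shall use the following consequence of McDiarmid's
inequality.
\begin{itemize}
\item[(B)] For each $n$, fix disjoint cells in $[0,1)$ and a property of the observations
falling in each cell. The number of cells having their property changes by at most 2 when
one observation is changed. Hence it is almost surely within $O(\sqrt{n\log n})$ of its mean.
\end{itemize}

\emph{The dimensions.}
Placing the jumps on a grid shows that $d_m=2m$. Suppose that $t\in\F_m$ and
$\rho(t,s)\le r$, with $r$ small. Each of the $2m_0$ jumps of $s$ has a jump of $t$ within
distance $2r$. In view of \eqref{margin}, this gives $L_m>L^*$ for $m<m_0$.
Also, each jump of $t$ is within $2r$ of a jump of $s$ or of another jump of $t$.
Link any two jumps at distance at most $2r$. A cluster containing no jump of $s$ contains at
least two jumps of $t$, so there are at most $m-m_0$ such clusters. For $\eps\le r$,
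rounding the jumps to a grid of mesh proportional to $\eps$ therefore leaves
$O(\eps^{-(m-m_0)}(r/\eps)^{2m})$ possibilities. Hence $\lambda(\F_m)\le m-m_0$ for $m\ge m_0$.

Let $g_n$ be the largest reduction in $k_n(s)$ obtained by flipping $s$ on one interval.
By \eqref{gain} for $\F_{m_0+1}$, we have $g_n\le(1/\bar\beta+o(1))\log n$.
For $t\in\F_m$, the set $\{t\ne s\}$ is a union of at most $m+m_0$ disjoint intervals. Thus
\begin{equation}\label{unif}
0\le k_n(s)-\hat k_m\le(m+m_0)g_n\qquad\text{for all }m\ge m_0 .
\end{equation}

\emph{Part (i).}
By \eqref{rel}, $\crit_n(m_0)=L^*+O(\sqrt{\log n/n})$, and the indices $m<m_0$ are excluded.

Consider $m_0<m\le n^{0.9}$. Divide $[0,1)$ into $\lceil n^{0.92}\rceil$ equal cells.
For a cell $C$, the variable $Z_C=n(\P-\P_n)[(1-2Y)I_C(X)]$ has variance asymptotic to
$n^{0.08}$. By the Berry--Esseen theorem, the events $Z_C\ge n^{0.03}$ and
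$Z_C\le-n^{0.03}$ have probabilities tending to $1/2$, uniformly in $C$.
Split $[0,1)$ into $2m_0+1$ equal parts. By (B), eventually each part contains at least
$n^{0.9}$ cells of each kind. Any $t\in\F_{m_0}$ is constant on one of the parts.
Since $\gamma(t)=Y+(1-2Y)t(X)$, flipping $t$ on $m-m_0$ suitable cells of that part raises
$n(\P-\P_n)\gamma(t)$ by at least $(m-m_0)n^{0.03}$. With \eqref{unif},
\[
n\big(\crit_n(m)-\crit_n(m_0)\big)\ge(m-m_0)n^{0.03}-(m+m_0)g_n>0
\]
eventually, for all these $m$ at once.

Now consider $m>n^{0.9}$. Correcting $s$ around single sample points gives
$k_n(s)-\hat k_m\ge\min(m-m_0,k_n(s))\ge n^{0.9}/2$. So an empirical risk minimizer
$t\in\F_m$ disagrees with $s$ on at least $n^{0.9}/2$ sample points.
Divide $[0,1)$ into $\lceil n^{1.2}\rceil$ equal cells. By (B), all but $O(n^{0.8})$ sample
points are alone in their cells. On each such cell, replace $t$ by its value at the sample
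point. This does not increase the number of jumps or change $k_n(t)$. At most $2m_0$ cells
contain a jump of $s$, so now $\rho(t,s)\ge n^{-0.3}/3$. By \eqref{margin},
\[
\crit_n(m)\ge\P\gamma(t)\ge L^*+(1-2\bar\eta)n^{-0.3}/3>\crit_n(m_0)
\]
eventually, again for all these $m$ at once.

\emph{Part (ii).}
We claim that, for fixed $m\ge m_0$, almost surely
\begin{equation}\label{sharp}
k_n(s)-\hat k_m=\big((m-m_0)/\bar\beta+o(1)\big)\log n .
\end{equation}
The upper bound is \eqref{gain}. For the lower bound fix $0<g<1/\bar\beta$, and choose
$0<q<\bar\eta$ and $c>0$ with $g<c(1-2q)<1/\beta(q)$. Divide $[0,1)$ into
$\lfloor n/(c\log n)\rfloor$ equal cells. Call a cell good if the mean of $\eta$ on it is
at least $q$ and its number $\ell$ of sample points satisfies
$|\ell-c\log n|\le(\log n)^{2/3}$. The cell means converge to $\eta$ in $L^1$, and
$\P(\eta(X)>q)>0$. By Chebyshev's inequality and (B), the proportion of good cells is
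eventually bounded away from zero.

Given the cell of every input, the $\xi_i$ are independent, and their parameters are the
cell means. On a good cell, $\sum(2\xi_i-1)\ge(1-2q)\ell\ge g\log n$ with conditional
probability at least
\[
\Pr\big({\rm Bin}(\ell,q)\ge(1-q)\ell\big)=n^{-c(1-2q)\beta(q)+o(1)} .
\]
The conditional mean of the number of such cells is thus at least a positive power of $n$.
By Chernoff's bound and the Borel--Cantelli lemma, eventually there are at least $m-m_0$
of them. Flipping $s$ on $m-m_0$ of these cells, and letting $g\uparrow1/\bar\beta$,
proves \eqref{sharp}.

Inserting \eqref{sharp} into \eqref{diff} gives
\[
\log\frac{\LR_n(m)}{\LR_n(m_0)}=\big((m-m_0)(2-\theta)+o(1)\big)\log n,\qquad m_0\le m\le M .
\]
Theorem \ref{main}(i) excludes $m<m_0$, and (ii) follows.

\emph{Part (iii), models with $m\le n^{0.1}$.}
Here $\theta=1$. By (ii), $m_0$ eventually beats every other $m\le M:=10m_0+10$.
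Sort the inputs. Then $A_m$ is the set of strings with at most $m$ runs of ones.
A string is determined by the boundaries of its runs, which lie among $n+1$ positions.
Hence $|A_m|\le(n+1)^{2m}$ and $A_m\oplus A_r\subset A_{m+r}$, where $\oplus$ is addition
modulo 2. Split the coordinates into $\lfloor n/h\rfloor$ consecutive blocks of length at
least $h$. Let $W(r,h)\subset A_r$ consist of the strings that are constant on blocks and
have exactly $r$ runs of ones. Its points are at mutual distance at least $h$, and for $2rh\le n$,
\begin{equation}\label{W}
|W(r,h)|=\binom{\lfloor n/h\rfloor+1}{2r}\ge\Big(\frac{n}{2rh}\Big)^{2r}.
\end{equation}

The following estimates are uniform in $M<m\le n^{0.1}$. By \eqref{unif}, $\hat L_m\to\eta$.
Lemma \ref{pack}, applied to $W(m,\lceil n^{0.2}\rceil)$, gives the first inequality in
\[
(1.4-o(1))\,m\log n\le\log S(A_m,\hat L_m)\le2m\log(n+1)=o(\sqrt n).
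\]
By Theorem \ref{finite}, \eqref{stirling} and \eqref{unif},
\begin{align*}
\log\frac{\LR_n(m)}{\LR_n(m_0)}&=\SC_n(m)-\SC_n(m_0)+o(1)\\
&\ge\big((1.4-o(1))m-(m+m_0)-2m_0\big)\log n\ \ge\ (0.1-o(1))\,m\log n .
\end{align*}

\emph{Part (iii), models with $m>n^{0.1}$.}
Since $A_m=A_n$ for $m\ge n$, it suffices to treat $m\le n$. Fix $r=20m_0+40$, and put
$h=\lceil n^{0.05}\rceil$ and $W=W(r,h)$. The event $k_n(s)>n/2$ has exponentially small
probability. Condition on the inputs and on $k_n(s)=k\le n/2$. As the noise is constant,
the label vector $\mathbf Y$ is then uniform on the Hamming sphere $\Sigma$ of radius $k$
about the trace of $s$. Moreover,
\[
2^n\LR_n(m_0)\le|A_{m_0}|\,b_k\le T:=(n+1)^{2m_0+1}|\Sigma| .
\]
Fix $m$, and let $j\le n$ be the largest radius for which the $j$-neighborhood of $A_m$ has
at most $T$ points. (If there is none, then $\LR_n(m)>\LR_n(m_0)$.) For every $i$, let $U_i$
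be the $j$-neighborhood of $A_i$. If $\LR_n(m)\le\LR_n(m_0)$, then $\hat k_m\le j$, that is,
$\mathbf Y\in U_m$.

A point of $U_{i+1}\setminus U_i$ is within distance $j$ of a string with exactly $2i+2$
boundaries. Flipping the segment between any two of these boundaries moves the point into $U_i$.
There are $\binom{n+1}2$ segments in all, so
\[
\binom{2i+2}{2}\,|U_{i+1}\setminus U_i|\le\binom{n+1}{2}\,|U_i| .
\]
It follows that $|U_{m+r}|\le(1+n^2/m^2)^r|U_m|\le(2n^{1.8})^rT$.

Let $\Sigma_0$ be the set of $y\in\Sigma$ such that $y\oplus w\oplus w'\notin\Sigma$ for
all distinct $w,w'\in W$. It does not depend on $m$. The translates
$(U_m\cap\Sigma_0)\oplus w$, $w\in W$, are pairwise disjoint and lie in $U_{m+r}$.
By \eqref{W},
\[
\frac{|U_m\cap\Sigma_0|}{|\Sigma|}\le\frac{(2n^{1.8})^r(n+1)^{2m_0+1}}{|W|}
=O(n^{2m_0+1-r/10})=O(n^{-3}),
\]
uniformly in $m$ and $k$. The sum over $m\le n$ is $O(n^{-2})$.

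Finally, $\mathbf Y\notin\Sigma_0$ means that exactly half of the $\xi_i$ on the support
of some $w\oplus w'$ equal one. Each such support has at least $h$ elements.
Given only the inputs, this event has probability at most $|W|^2\kappa(\eta)^h$.
All these bounds are summable in $n$, and the Borel--Cantelli lemma completes the proof.
\end{proof}

\section{Conclusion}

For finitely many Donsker classes whose best risk lies strictly between $0$ and $1/2$,
minimizing the loss rank is asymptotically the same as minimizing an NML code length.
It agrees with the ideal criterion when a single model has the smallest risk.
Among tied VC classes the outcome depends on the metric dimensions and on how uneven the
noise is, and for intervals the change occurs at $\theta=2$.

We have not treated the boundary case $\theta=2$. It also remains open whether
Theorem \ref{intervals}(iii) extends from constant noise to the whole range $\theta<2$.

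\begin{thebibliography}{99}\small

\bibitem[Boucheron et~al.(2000)]{BLM}
S.~Boucheron, G.~Lugosi, and P.~Massart. A sharp concentration inequality with applications.
{\em Random Structures Algorithms}, 16:277--292, 2000.

\bibitem[Boucheron et~al.(2005)]{BBL}
S.~Boucheron, O.~Bousquet, and G.~Lugosi. Theory of classification: a survey of some recent
advances. {\em ESAIM Probab. Stat.}, 9:323--375, 2005.

\bibitem[Csisz\'ar and Shields(2000)]{CS}
I.~Csisz\'ar and P.~C. Shields. The consistency of the BIC Markov order estimator.
{\em Ann. Statist.}, 28:1601--1619, 2000.

\bibitem[Erd\H{o}s and R\'enyi(1970)]{ER}
P.~Erd\H{o}s and A.~R\'enyi. On a new law of large numbers.
{\em J. Analyse Math.}, 23:103--111, 1970.

\bibitem[Gassiat and van Handel(2013)]{GvH}
E.~Gassiat and R.~van Handel. Consistent order estimation and minimal penalties.
{\em IEEE Trans. Inform. Theory}, 59:1115--1128, 2013.

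\bibitem[Gin\'e and Zinn(1984)]{GZ}
E.~Gin\'e and J.~Zinn. Some limit theorems for empirical processes.
{\em Ann. Probab.}, 12:929--989, 1984.

\bibitem[Giuffrida et~al.(2023)]{Giuffrida}
F.~Giuffrida, T.~Squartini, P.~Gr\"unwald, and D.~Garlaschelli. Description length of
canonical and microcanonical models. arXiv:2307.05645, 2023.

\bibitem[Gr\"unwald and Langford(2007)]{GL}
P.~Gr\"unwald and J.~Langford. Suboptimal behavior of Bayes and MDL in classification under
misspecification. {\em Machine Learning}, 66:119--149, 2007.

\bibitem[Gr\"unwald and Mehta(2019)]{GM}
P.~Gr\"unwald and N.~Mehta. A tight excess risk bound via a unified
PAC-Bayesian--Rademacher--Shtarkov--MDL complexity.
In {\em Proc. Algorithmic Learning Theory}, 2019. arXiv:1710.07732.

\bibitem[Helleseth et~al.(2005)]{HKL}
T.~Helleseth, T.~Kl{\o}ve, and V.~Levenshtein. Error-correction capability of binary linear
codes. {\em IEEE Trans. Inform. Theory}, 51:1408--1423, 2005.

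\bibitem[Hutter(2007)]{Hutter}
M.~Hutter. The loss rank principle for model selection.
In {\em Proc. 20th Conf. on Learning Theory}, pages 589--603, 2007.

\bibitem[Hutter and Tran(2010)]{HT}
M.~Hutter and M.-N. Tran. Model selection with the loss rank principle.
{\em Comput. Statist. Data Anal.}, 54:1288--1306, 2010.

\bibitem[Kearns et~al.(1997)]{Kearns}
M.~Kearns, Y.~Mansour, A.~Ng, and D.~Ron. An experimental and theoretical comparison of model
selection methods. {\em Machine Learning}, 27:7--50, 1997.

\bibitem[Massart and N\'ed\'elec(2006)]{MN}
P.~Massart and \'E.~N\'ed\'elec. Risk bounds for statistical learning.
{\em Ann. Statist.}, 34:2326--2366, 2006.

\bibitem[Mourtada(2023)]{Mourtada}
J.~Mourtada. Universal coding, intrinsic volumes, and metric complexity.
arXiv:2303.07279, 2023.

\bibitem[Rissanen(1996)]{Rissanen}
J.~Rissanen. Fisher information and stochastic complexity.
{\em IEEE Trans. Inform. Theory}, 42:40--47, 1996.

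\bibitem[Shtarkov(1987)]{Shtarkov}
Yu.~M. Shtarkov. Universal sequential coding of single messages.
{\em Problems Inform. Transmission}, 23:175--186, 1987.

\bibitem[Talagrand(1988)]{Talagrand}
M.~Talagrand. Donsker classes of sets.
{\em Probab. Theory Related Fields}, 78:169--191, 1988.

\bibitem[Tran and Hutter(2010)]{TH}
M.-N. Tran and M.~Hutter. Model selection by loss rank for classification and unsupervised
learning. arXiv:1011.1379, 2010.

\bibitem[Vapnik and Chervonenkis(1971)]{VC}
V.~N. Vapnik and A.~Ya. Chervonenkis. On the uniform convergence of relative frequencies of
events to their probabilities. {\em Theory Probab. Appl.}, 16:264--280, 1971.

\bibitem[Zhu and Srebro(2025)]{ZS}
X.~Zhu and N.~Srebro. Quantifying overfitting along the regularization path for two-part-code
MDL in supervised classification. arXiv:2503.02110, 2025.

\end{thebibliography}
\end{document}
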